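# The Price of Accuracy in PAC-learning DNF with Membership Queries Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner for DNF must identify the literals of the target, and it must search for the rare inputs on which its hypothesis is still wrong. We ask whether these two costs multiply or add. With adaptive membership queries they add. We show that learning $s$-term DNF on $n$ variables to error $\epsilon$ under the uniform distribution takes about
$$s\log\frac s\epsilon\left(\log\Bigl(2+\frac{n}{\log(s/\epsilon)}\Bigr)+\frac1{\epsilon\log(1/\epsilon)}\right)$$
queries, or $2^n$ if that is smaller. Our upper and lower bounds differ by at most a factor $O(\log\log(1/\epsilon))$ on the second summand, and they agree up to a constant in wide ranges of the parameters. For non-adaptive queries the two costs multiply. In that case we determine the query complexity up to a constant whenever $\epsilon\ge 1/s$.

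**Keywords:** Probably Approximately Correct Learning; Membership Queries; Disjunctive Normal Form; Uniform Distribution; Query Complexity.

## 1 Introduction

Bshouty, Jackson, and Tamon [5] gave an attribute efficient version of Jackson's algorithm [12] for learning DNF. They also proved that $\Omega(s\log(n-\log s))$ membership queries are needed for $s$ terms on $n$ variables. Their lower bound counts the bits required to identify the target, and it does not grow as the error $\epsilon$ shrinks. The general upper bound for a fixed distribution, due to Benedek and Itai [1], is a count of bits *multiplied* by $1/\epsilon$. The search for relevant variables in [5] likewise pays $(1/\epsilon)\log n$ for each variable. Must a learner really pay for accuracy again with every bit of the formula?

We show that it need not. Let $Q(n,s,\epsilon)$ be the optimal number of queries, and put
$$L=\log(1/\epsilon),\qquad w=\log(s/\epsilon),\qquad \kappa=\log(2+n/w).$$
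The terms that matter have $O(w)$ literals, and each literal takes about $\kappa$ bits to name. For all $n$ and $s$, and all $\epsilon$ below an absolute constant, we prove
$$\Omega\Bigl(\min\Bigl\{2^n,\ sw\kappa+\frac{sw}{\epsilon L}\Bigr\}\Bigr)\ \le\ Q(n,s,\epsilon)\ \le\ O\Bigl(\min\Bigl\{2^n,\ sw\kappa+\frac{sw\min\{\kappa,\log L\}}{\epsilon L}\Bigr\}\Bigr). \tag{1}$$
The two sides agree up to a constant when $\epsilon\ge1/\kappa$, when $\epsilon$ is constant, and when $n=O(w)$. The last case identifies the point at which a bound on the size of the target stops helping: $\Omega(2^n)$ queries are needed exactly when $s=\Omega(\epsilon L2^n/n)$. In the remaining cases a factor of at most $O(\log L)$ is left open. Our bounds concern queries only, and the algorithms are not computationally efficient.

To our knowledge, the best earlier lower bounds were that of [5] and the folklore $\Omega(\min\{2^n,s/\epsilon\})$, obtained by hiding small terms (compare [6]). The upper bound from [1] is $O(sw\kappa/\epsilon)$. First reducing the number of variables, as in Bshouty's DNF tester [3], leads to $O(sw\log n+sw^2/\epsilon)$. For example, when $n=s$ and $\epsilon=1/\log s$, these bounds place $Q$ between $s\log s$ and $s\log^3s$, whereas (1) gives $\Theta(s\log^2s)$. When $n=s=1/\epsilon$, the gap falls from $\log^2s$ to $\log\log s$.

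The weak parity algorithm of [5] is *oblivious*, meaning that its queries do not depend on earlier answers. So are the algorithms of Feldman [7] and Gheorghiu [8]. We show that for $\epsilon\ge1/s$ the optimal number of oblivious queries is
$$\Theta(\min\{2^n,\ sw\kappa/\epsilon\}).$$
Thus adaptivity is what turns the product into a sum.

The main work is the upper bound. We measure progress by the uncertainty about the terms of the target, and also by the uncertainty about a random *sketch* of the target. The length of the sketch does not depend on $n$. When no single query makes enough progress, the learner searches at random for a counterexample. We show that a counterexample, together with the profitable queries that follow it, reverses the learner's predictions on a large region. Few terms can cover a noticeable part of that region, so the sketch is detailed enough to register the change.

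Some ingredients have precedents. Gaining a logarithmic factor on each counterexample by first querying the uncertain points is an idea from exact learning [4, 11]. Our term-by-term measure of uncertainty resembles the potential used to analyze Winnow [13]. Our lower bound uses subcubes inside Hamming balls, as do the DNF approximators of Blais and Tan [2].

Sections 2 and 3 give definitions and background. Section 4 describes learning by potential reduction and obtains a first upper bound. Section 5 improves that bound for DNF. Section 6 proves the lower bounds, and Section 7 treats oblivious queries. We close with open problems.

## 2 Definitions and Notation

Boolean functions map $\{0,1\}^n$ to $\{0,1\}$ and are identified with the sets they accept. Subsets of $[n]$ are identified with their characteristic vectors, and $e_i$ is the $i$-th unit vector. The *sensitivity* $\mathrm{sens}_f(x)$ is the number of $i$ with $f(x)\ne f(x\oplus e_i)$.

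Logarithms are to base 2. We write $H$ for entropy, $H_2$ for the binary entropy function, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy.

The learner is given $n$, $s$, $\epsilon$, and a membership oracle for a DNF $f$ with at most $s$ terms. With probability at least $2/3$ it must output a Boolean function $h$ such that $\Pr_x[h(x)\ne f(x)]\le\epsilon$ for uniform $x$. The least worst-case number of queries that suffices is $Q(n,s,\epsilon)$. A random example can be simulated by a query and is counted as one. Throughout, $\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$.

Let $W=\lceil20w\rceil$. A term is *short* if it has at most $W$ literals. The number $M$ of short terms satisfies $\log M=O(w\kappa)$. The *stub* of a term that is not short consists of its first $W$ literals.

Let $f^+$ be the formula obtained from $f$ by replacing every term that is not short with its stub. Then $f\le f^+$, and the two agree at every point that satisfies no stub. The stubs together have measure at most $s2^{-W}$.

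## 3 Background Theorems

**Lemma 1 (Donsker–Varadhan)** *For distributions $P,P'$ on a finite set and any real function $\phi$,*
$$\mathbf E_{P'}[\phi]\le \mathrm{KL}(P'\|P)+\log\mathbf E_P[2^\phi].$$

We use two special cases. Suppose an event has probability $p$ under $P$ and $p'$ under $P'$. Taking $\phi$ to be a multiple of its indicator gives
$$\mathrm{KL}(P'\|P)\ge\lambda(p'-2p)\quad\text{for }0\le\lambda\le1, \tag{2}$$
$$\mathrm{KL}(P'\|P)\ge\tfrac12\log(1/p)-1\quad\text{if }p'\ge\tfrac12. \tag{3}$$

The next lemma is a known consequence of the switching lemma (compare [9]).

**Lemma 2** *If every term of a DNF $g$ is short, then $\mathbf E_x[2^{\mathrm{sens}_g(x)/(20W)}]\le2$.*

**Proof:** Leave each variable free with probability $p=1/(20W)$, and fix the others according to a uniform $x$. By Håstad's switching lemma [10, 14], the decision-tree depth $d$ of the restricted function satisfies $\Pr[d\ge t]\le(5pW)^t=4^{-t}$. At most $d$ of the free variables are sensitive at $x$. Hence $\mathbf E_x[(1+p)^{\mathrm{sens}_g(x)}]\le\mathbf E[2^d]\le2$. Finally, $2^p\le1+p$. □

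## 4 Learning by Potential Reduction

In this section $C$ is any finite set of targets on $\{0,1\}^n$, and errors are measured under any fixed distribution.

### 4.1 States and Experiments

A *state* is a probability distribution $\mu$ on $C$. Its *error* is $\min_h\Pr_{f\sim\mu,\,x}[h(x)\ne f(x)]$. An *experiment* is a randomized procedure that makes at least one query and at most some bounded number. Conditioning $\mu$ on the answers gives a new state $\mu'$. The *drop* of a function $\Phi$ on states is $\mathbf E[\Phi(\mu)-\Phi(\mu')]$, where the target is drawn from $\mu$.

**Lemma 3** *Let $\Phi$ map states to $[0,B]$. Suppose that every state of error greater than $\epsilon$ has an experiment whose drop is at least its expected number of queries. Then $20B$ queries suffice to learn each target in $C$ to error $20\epsilon$ with probability at least $9/10$.*

**Proof:** Draw the target from an arbitrary prior. Run experiments until the state has error at most $\epsilon$, and output the best hypothesis for that state. The drops telescope, so the expected number of queries is at most $B$. The expected error of the output is at most $\epsilon$.

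Abort the run if it exceeds $20B$ queries. By Markov's inequality, we still obtain error at most $20\epsilon$ with probability at least $9/10$. This holds for every prior, so the minimax theorem gives one randomized algorithm that works for every target. □

### 4.2 A Converse to the Packing Bound

Theorem 6 of [5] bounds the number of queries from below by the logarithm of a packing number. The following is a converse.

**Theorem 4** *Suppose every target in $C$ is within distance $\epsilon/100$ of a member of a set $G$ of Boolean functions. Then $80\log|G|/(\epsilon L)$ queries suffice to learn $C$ to error $20\epsilon$ with probability at least $9/10$.*

**Proof:** Assign to each target $f$ a nearest $g\in G$, and let $\Phi(\mu)=4H(g)/(\epsilon L)$. Consider a state of error greater than $\epsilon$. Let $p(x)\le1/2$ be the probability of the less likely value of $f(x)$, and let $\delta(x)=\Pr[f(x)\ne g(x)]$.

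We have $\mathbf E_x[p(x)-50\delta(x)]\ge\epsilon/2$. So some $x$ has $p(x)\ge\epsilon/2$ and $\delta(x)\le p(x)/50$. For this $x$,
$$I(g;f(x))\ge H_2(p(x))-H_2(p(x)/50)\ge H_2(p(x))/2\ge\epsilon L/4.$$
Querying $x$ therefore has drop at least 1, and Lemma 3 applies. □

Take $G$ to be the set of DNFs with at most $s$ short terms, and rescale $\epsilon$. This gives
$$Q(n,s,\epsilon)=O\bigl(sw\kappa/(\epsilon L)\bigr). \tag{4}$$
The two costs are still multiplied in (4). We separate them next.

## 5 Learning DNF

**Theorem 5** $\displaystyle Q(n,s,\epsilon)=O\Bigl(sw\kappa+\frac{sw\log L}{\epsilon L}\Bigr).$

States are now distributions on formulas with at most $s$ terms. Until Section 5.5 we assume that $n\le(s/\epsilon)^{20}$, so that $n\le2^W$.

### 5.1 Sketching a Formula

**Definition 1 (Diffuse Distribution)** *A distribution $\nu$ on $\{0,1\}^n$ is* diffuse *if, for every real $k\ge2$, at most $(kL)^{c_1W}$ short terms $T$ have $\nu(T)\ge1/k$.*

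Here $c_1$ is an absolute constant supplied by the proof of Lemma 8. The bound in the definition does not depend on $n$. This is why short fingerprints can tell apart the terms that matter to a diffuse distribution.

Let $J=\lceil w\rceil$. For $0\le j\le J$ put
$$q_j=(j+1)^{-3},\qquad \ell_j=\lceil c_1W\log(2^jL^6)+w+j+1\rceil.$$
At each level $j$, *keep* each short term with probability $q_j$, and give each short term a uniformly random $\ell_j$-bit fingerprint. These choices are independent of one another and of the target. We denote them collectively by $R$.

The *sketch* $Z$ of $f$ lists, for each $j$, the level-$j$ fingerprints of the terms of $f^+$ that are kept at level $j$.

**Lemma 6** *In every state, $H(Z\mid R)=O(sw\log L)$. Moreover, let $\nu$ be diffuse and put $S(f)=\sum_{T\in f^+}\nu(T)$. There are a number $\hat S$ and a set $U\subseteq\{0,1\}^n$, determined by $\nu$, $Z$, and $R$, such that for every fixed $f$ each of the following fails with probability at most $2\epsilon$ over $R$.*

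1. *If $S(f)\le1/4$ then $\hat S<1/2$, and if $S(f)\ge3/4$ then $\hat S\ge1/2$.*
2. *$U\subseteq f^+$.*
3. *If the terms $T$ of $f^+$ with $\nu(T)>\epsilon$ cover a set of $\nu$-measure at least $1/4$, then $\nu(U)\ge1/(8L^3)$.*

**Proof:** The sketch has a prefix-free encoding of expected length at most
$$\sum_{j\le J}\bigl(1+sq_j(\ell_j+1)\bigr)=O(sw\log L).$$
This bounds its entropy.

Let $\mathcal T_0$ be the set of short terms with $\nu(T)>L^{-5}$. For $1\le j\le J$, let $\mathcal T_j$ be the set of those with $2^{-j}L^{-5}<\nu(T)\le2^{1-j}L^{-5}$. Since $\nu$ is diffuse, $|\mathcal T_j|\le(2^jL^6)^{c_1W}$.

Say that $T\in\mathcal T_j$ is *reported* if its level-$j$ fingerprint appears in the $j$-th list. Let $U$ be the union of the reported terms. Let $\hat S$ be the sum of $\nu(T)/q_j$ over all $j$ and all reported $T\in\mathcal T_j$.

The probability that some term is reported because of a fingerprint collision is at most $\sum_js|\mathcal T_j|2^{-\ell_j}\le\epsilon$. Otherwise the reported terms in $\mathcal T_j$ are exactly those that belong to $f^+$ and are kept at level $j$. This proves part 2. At the cost of $\epsilon$ in probability, it also lets us analyze the kept terms in place of the reported ones.

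The terms of $f^+$ outside all the classes contribute at most $s2^{-J}\le\epsilon$ to $S(f)$. So the sum defining $\hat S$, taken over kept terms, has mean within $\epsilon$ of $S(f)$. Its level-0 part is constant. Its other summands are independent and lie in $[0,16L^{-5}]$. A Chernoff bound proves part 1, with additional failure probability $e^{-\Omega(L^5)}\le\epsilon$.

For part 3, a term with $\nu(T)>\epsilon$ has level at most $L-1$, and so is kept with probability at least $L^{-3}$. Assign each point covered by such terms of $f^+$ to one of them. The total measure assigned to kept terms has mean at least $L^{-3}/4$. Its nonconstant summands are independent and at most $L^{-5}$. It therefore falls below $L^{-3}/8$ with probability at most $e^{-L^2/32}\le\epsilon$. □

### 5.2 The Algorithm

For a state $\mu$ and a short term $T$, let $p_T$ be the probability that $T$ is a term of $f$. Set $\alpha=2^{-10}$ and
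$$\Phi(\mu)=\frac1\alpha\sum_{T\text{ short}}H_2(p_T)+\frac8{\epsilon L}H(Z\mid R).$$
We have $\sum_Tp_T\le s$ and $H_2(p)\le p\log(eM)+1/M$. Together with Lemma 6, this gives
$$0\le\Phi(\mu)=O\Bigl(sw\kappa+\frac{sw\log L}{\epsilon L}\Bigr). \tag{5}$$
The drop of each entropy in $\Phi$ is a mutual information, and is therefore nonnegative.

**Definition 2 (Settled State)** *A state is* settled *if no single query has drop at least 1.*

The algorithm for a given prior is shown in Figure 1. The learner never sees the sketch, which serves only to define $\Phi$.

> **Input:** Membership oracle for $f$; a state $\mu$ from which $f$ was drawn; $\epsilon$.
> **Output:** A hypothesis of expected error at most $\epsilon$.
>
> 1. **while** $\mu$ is not settled **do** make a query of drop at least 1 and update $\mu$
> 2. **if** $\mu$ has error at most $\epsilon$ **then return** its best hypothesis
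> 3. Query a uniformly random $x$, update $\mu$, and go to line 1
>
> Figure 1: The learning algorithm for a known prior.

A query of positive drop cannot repeat an earlier query. So the loop on line 1 makes at most $2^n$ queries.

To describe settled states we use three quantities, each taken over $f\sim\mu$:

- $z(y)$ is the probability that $f^+(y)=0$;
- $N(y)=\sum_{T\ni y}p_T$ is the expected number of short terms of $f$ satisfied by $y$;
- $\gamma(y)$ is the expected number of stubs of $f$ satisfied by $y$.

Thus $1-z\le N+\gamma$. Call $y$ *clear* if $\gamma(y)\le\epsilon$. The *type* of $y$ is 0 if $z(y)\ge1/2$, and 1 otherwise. Primes will denote the corresponding quantities for a state $\mu'$.

**Lemma 7** *Let $\mu$ be settled, and let $y$ be a clear point of type $\tau$.*

1. *If $\tau=0$, then $N(y)\le2\alpha$ and $1-z(y)\le N(y)+\gamma(y)\le3\alpha$. If $\tau=1$, then $z(y)\le3\alpha$.*
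2. *Every event $\mathcal A$ determined by $(Z,R)$ satisfies $\Pr[\mathcal A\text{ and }f(y)\ne\tau]\le\epsilon L+8\alpha\Pr[\mathcal A]$.*

**Proof:** If $T\ni y$ is a term of $f$, then $f(y)=1$. Also, $\Pr[f(y)=1]\le1-z(y)$. So for each short $T\ni y$, the mutual information between $f(y)$ and the presence of $T$ is at least
$$p_T\log\frac1{1-z(y)}\ge p_Tz(y).$$
Since $\mu$ is settled, summing over $T$ gives $N(y)z(y)<\alpha$. For type 0 this yields $N(y)\le2\alpha$. For type 1 we have $N(y)\ge1/2-\epsilon>1/3$, and hence $z(y)\le3\alpha$. This proves part 1.

In either case $\Pr[f(y)\ne\tau]\le4\alpha$. The state is settled and $R$ is independent of $f$, so $I(Z,R;f(y))\le\epsilon L$. On the other hand, (2) with $\lambda=1$ gives
$$I(Z,R;f(y))\ge\Pr[\mathcal A]\bigl(\Pr[f(y)\ne\tau\mid\mathcal A]-8\alpha\bigr).$$
This proves part 2. □

### 5.3 The Effect of a Counterexample

Starting from a settled state $\mu$, a *round* consists of line 3 followed by line 1. It ends in a settled state $\mu'$. Its transcript $\Pi$ records all of its queries and their answers.

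**Definition 3 (Reversal)** *A state $\mu'$* reverses *$\mu$ if there are a diffuse distribution $\nu$ and a bit $\tau$ such that every point in the support of $\nu$ is clear in both states, has type $\tau$ in $\mu$, and has type $1-\tau$ in $\mu'$.*

**Lemma 8** *If $\mu$ is settled and has error greater than $\epsilon$, then with probability at least $\epsilon/2$ a round ends in a state that reverses $\mu$.*

**Proof:** Let $x$ be the random query and $\tau$ its type in $\mu$. Let $\mathcal E$ be the event $f(x)\ne\tau$. This event is determined by $\Pi$, and $\Pr[\mathcal E]>\epsilon$. We obtain $\nu$ from a random walk starting at $x$. The walk is used only in the analysis and makes no queries.

Call a coordinate $i$ *blocked* at $y$ if
$$|z(y)-z(y\oplus e_i)|\ge1/2\quad\text{or}\quad|z'(y)-z'(y\oplus e_i)|\ge1/2.$$
Let $B(y)$ be the set of blocked coordinates. Draw $i_0,\dots,i_{n-1}$ independently and uniformly from $[2n]$. Put $Y_0=\emptyset$ and $y_t=x\oplus Y_t$, where
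$$Y_{t+1}=\begin{cases}Y_t\cup\{i_t\}&\text{if }i_t\in[n]\setminus B(y_t),\\ Y_t&\text{otherwise.}\end{cases}$$
Given $\Pi$, the walk is independent of $f$, and $f$ has distribution $\mu'$. We also draw a formula $g$ from $\mu$, independently of everything else.

*Step 1: The walk stays on clear points.* Say that the walk *fails* if some $y_t$ is not clear in $\mu$ or not clear in $\mu'$.

Let $G_f$ count the stubs of $f$ in which every literal violated by $x$ has its variable among $i_0,\dots,i_{n-1}$. Define $G_g$ in the same way. Every stub satisfied anywhere on the walk is counted. Hence, given $\Pi$ and the indices, $\gamma'(y_t)$ and $\gamma(y_t)$ are at most the conditional expectations of $G_f$ and $G_g$ respectively, for all $t$.

Any $r$ given coordinates all occur among the indices with probability at most $n^r(2n)^{-r}=2^{-r}$. Averaging over $x$ gives
$$\mathbf E[G_f]=\mathbf E[G_g]\le s(3/4)^W\le\epsilon^8.$$
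By Markov's inequality,
$$\Pr[\text{the walk fails}\mid\mathcal E]\le2\epsilon^6. \tag{6}$$

Suppose $\mathcal E$ holds and the walk does not fail. Then $x$ has type $f(x)=1-\tau$ in $\mu'$. Indeed, $z'(x)=0$ if $f(x)=1$, and $z'(x)\ge1-\epsilon$ otherwise. By Lemma 7, a step between clear points of different types is blocked. So $y_n$ has type $\tau$ in $\mu$ and type $1-\tau$ in $\mu'$.

*Step 2: Few coordinates are blocked early.* Put $b_t=\mathbf E[\,|B(y_t)|\mid\mathcal E]$. By the definition of blocking,
$$b_t\le2\,\mathbf E[\mathrm{sens}_{g^+}(y_t)+\mathrm{sens}_{f^+}(y_t)\mid\mathcal E]. \tag{7}$$

Compare the law of $(f,g,\Pi,Y_0,\dots,Y_t)$ given $\mathcal E$ with a reference law in which we neither condition on $\mathcal E$ nor block any step. Under the reference law, $y_t$ is uniform and independent of $(f,g)$.

Conditioning on $\mathcal E$ contributes at most $L$ to the relative entropy of the first law from the second. At a point $y$, the reference walk stays put with some probability $a\ge1/2$. Blocking raises this to $a+\beta$, where $\beta\le|B(y)|/(2n)$. The moves that remain possible keep their probabilities. So this step contributes
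$$(a+\beta)\log(1+\beta/a)\le2|B(y)|/n.$$
By the chain rule, the total relative entropy is at most $K_t-1$, where
$$K_t=L+1+\frac2n\sum_{r<t}b_r.$$

Applying Lemmas 1 and 2 to both summands in (7) gives $b_t\le80WK_t$. Therefore $K_{t+1}\le(1+160W/n)K_t$, and
$$b_t\le160\,WL\,e^{160Wt/n}. \tag{8}$$

Let $u_i$ be the fraction of times $t\in\{0,\dots,n-1\}$ at which $i\notin B(y_t)$. Put
$$\Lambda=320W,\qquad\theta=e^{-\Lambda/n},\qquad\Sigma=\sum_{i\in[n]}e^{-\Lambda u_i}.$$
The sum of $\theta^t$ over the times at which $i$ is blocked is smallest when these times come last. Summing the geometric series gives
$$e^{-\Lambda u_i}\le e^{-\Lambda}+(1-\theta)\sum_{t:\,i\in B(y_t)}\theta^t.$$
Now sum over $i$, and use (8) and $n\le2^W$. We obtain
$$\mathbf E[\Sigma\mid\mathcal E]\le1+160WL\,\frac{1-\theta}{1-\sqrt\theta}\le321\,WL. \tag{9}$$

Call a transcript in $\mathcal E$ *good* if, given that transcript, the walk fails with probability at most $1/2$ and $\mathbf E[\Sigma]\le1300WL$. By (6), (9), and Markov's inequality, the transcript is good with probability at least $1/2$ given $\mathcal E$.

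*Step 3: The endpoint is diffuse.* Fix a good transcript and a real $k\ge2$. We count the short terms $T$ with $\Pr[y_n\in T]\ge1/k$.

A term is determined by two sets of variables: the set $A$ on which its literals agree with $x$, and the set $A'$ on which they disagree. If $y_n\in T$, then $A'\subseteq Y_n$ and $A\cap Y_n=\emptyset$.

The event $A'\subseteq Y_n$ has probability at most $2^{-|A'|}$. Thus $|A'|\le\log k$, which leaves at most $(n+1)^{\log k}\le k^{W+1}$ choices for $A'$.

To count the choices for $A$, note that as long as $Y_t$ avoids $A$, the next step enters $A$ with probability $|A\setminus B(y_t)|/(2n)$. Hence
$$\mathbf 1[A\cap Y_t=\emptyset]\,\exp\Bigl(\sum_{r<t}\frac{|A\setminus B(y_r)|}{2n}\Bigr)$$
is a supermartingale with initial value 1. At time $n$ its exponent is $\frac12\sum_{i\in A}u_i$. It follows that
$$\Pr\Bigl[A\cap Y_n=\emptyset\text{ and }\sum_{i\in A}u_i>2\ln(4k)\Bigr]\le\frac1{4k}.$$
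Also, $\Pr[\Sigma>5200kWL]\le1/(4k)$. So each set $A$ that we are counting satisfies, with probability at least $1/(2k)$,
$$\sum_{i\in A}u_i\le2\ln(4k)\quad\text{and}\quad\Sigma\le5200kWL. \tag{10}$$

In any single run of the walk, the number of sets $A$ of size at most $W$ that satisfy (10) is either zero or at most
$$(4k)^{2\Lambda}\sum_{|A|\le W}\prod_{i\in A}e^{-\Lambda u_i}\ \le\ (4k)^{2\Lambda}\sum_{j\le W}\frac{\Sigma^j}{j!}\ \le\ (4k)^{2\Lambda}(5200ekL)^W.$$
Taking expectations shows that the number of choices for $A$ is at most $2k$ times the last expression. Altogether there are $(kL)^{O(W)}$ terms with $\Pr[y_n\in T]\ge1/k$.

Let $\nu$ be the law of $y_n$ given that the walk does not fail. This conditioning at most doubles probabilities, so $\nu$ is diffuse for a suitable absolute constant $c_1$. By Step 1, $\nu$ witnesses that $\mu'$ reverses $\mu$. □

### 5.4 Query Complexity

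Let $P_\mu$ be the law of $(Z,R)$ when $f\sim\mu$. Define
$$\Delta(\mu',\mu)=\frac1\alpha\sum_{T\text{ short}}\mathrm{KL}(p'_T\|p_T)+\frac8{\epsilon L}\mathrm{KL}(P_{\mu'}\|P_\mu),$$
where the sum compares Bernoulli distributions. Mutual information is the expected relative entropy of the posterior from the prior. So the drop of $\Phi$ in any experiment equals $\mathbf E[\Delta(\mu',\mu)]$.

**Lemma 9** *If $\mu$ and $\mu'$ are settled and $\mu'$ reverses $\mu$, then $\Delta(\mu',\mu)\ge2/\epsilon$.*

**Proof:** Let $\nu$ and $\tau$ witness the reversal, and take $S$, $\hat S$, and $U$ from Lemma 6.

It suffices to find an event with probability at least $1/2$ under $P_{\mu'}$ and at most $16\epsilon L^4$ under $P_\mu$. For then (3) gives $\mathrm{KL}(P_{\mu'}\|P_\mu)\ge L/4$. We find such an event in Cases 1 and 3 below. In Case 2 we use the first part of $\Delta$ instead.

Call a short term *light* if $\nu(T)\le\epsilon$.

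*Case 1: $\tau=1$.* Let $\mathcal A$ be the event $\hat S<1/2$. Lemma 7 gives $\mathbf E_{\mu'}[S(f)]\le3\alpha$. So $\mathcal A$ has probability at least $1-12\alpha-2\epsilon\ge1/2$ under $P_{\mu'}$.

Let $q$ be its probability under $P_\mu$. Under $\mu$, with probability at least $q-2\epsilon$ we have both $\mathcal A$ and $S(f)<3/4$. In that event $f$ vanishes on a set of $\nu$-measure at least $1/4$. Averaging part 2 of Lemma 7 over $y\sim\nu$ gives
$$(q-2\epsilon)/4\le\epsilon L+8\alpha q.$$
Hence $q\le5\epsilon L$.

*Case 2: $\tau=0$ and $\sum_{T\text{ light}}p'_T\nu(T)\ge1/4$.* By Lemma 7,
$$\sum_Tp_T\nu(T)=\mathbf E_{y\sim\nu}[N(y)]\le2\alpha.$$
Apply (2) to each light term with $\lambda=\nu(T)/\epsilon$. This gives
$$\Delta(\mu',\mu)\ge\frac{1/4-4\alpha}{\alpha\epsilon}\ge\frac2\epsilon.$$

*Case 3: $\tau=0$ and $\sum_{T\text{ light}}p'_T\nu(T)<1/4$.* Let $\mathcal A$ be the event $\nu(U)\ge1/(8L^3)$.

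Consider the points that lie in no term $T$ of $f^+$ with $\nu(T)>\epsilon$. Each of them is a zero of $f^+$, or lies in a stub, or lies in a light term of $f$. Under $\mu'$, their expected $\nu$-measure is therefore at most $3\alpha+\epsilon+1/4\le0.3$. With probability at least $0.6$ this measure is at most $3/4$. By part 3 of Lemma 6, $\mathcal A$ has probability at least $1/2$ under $P_{\mu'}$.

Now work under $\mu$, and fix $y$ in the support of $\nu$. Put $q_y=\Pr[y\in U]$. Since $y$ is clear, part 2 of Lemma 6 gives
$$\Pr[y\in U\text{ and }f(y)=1]\ge q_y-3\epsilon.$$
By part 2 of Lemma 7, $q_y-3\epsilon\le\epsilon L+8\alpha q_y$, and so $q_y\le2\epsilon L$. Thus $\mathbf E[\nu(U)]\le2\epsilon L$. By Markov's inequality, $\mathcal A$ has probability at most $16\epsilon L^4$ under $P_\mu$. □

**Proof of Theorem 5 for $n\le(s/\epsilon)^{20}$:** We apply Lemma 3 to $2\Phi$. In a state that is not settled, a single query is a suitable experiment.

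In a settled state of error greater than $\epsilon$, perform a round. Let $m$ be the expected number of its queries on line 1. Each of these queries has drop at least 1, and the random query has nonnegative drop. So the drop of $\Phi$ over the round is at least $m$. By Lemmas 8 and 9, it is also at least $(\epsilon/2)(2/\epsilon)=1$.

Therefore the drop of $2\Phi$ is at least $m+1$, which is the expected cost of the round. Lemma 3 and (5), applied with $\epsilon/20$ in place of $\epsilon$, give the stated bound with success probability $9/10$. □

### 5.5 Attribute Efficient Learning

For larger $n$ we hash the variables, as in [3]. We then locate the ones that matter by binary search, as in [5]. To avoid paying $1/\epsilon$ for each variable, we use a hypothesis already learned to choose where each search begins.

**Proof of Theorem 5 for $n>(s/\epsilon)^{20}$:** In this range $\log n=O(\kappa)$. Let $V$ be the set of at most $sW$ variables occurring in $f^+$. Put $m=100(sW)^2\le(s/\epsilon)^{20}$.

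Choose a random map $\pi:[n]\to[m]$. It is injective on $V$ with probability at least $0.99$, and we assume that it is. For $u\in\{0,1\}^m$, define $\varphi(u)\in\{0,1\}^n$ by $\varphi(u)_i=u_{\pi(i)}$. Then $\bar f=f\circ\varphi$ has at most $s$ terms. Call $u$ *bad* if $\varphi(u)$ satisfies a stub of $f$. A uniform $u$ is bad with probability at most $s2^{-W}$.

Using the case already proved, learn a function $h$ within distance $\eta=\epsilon/10$ of $\bar f$. This takes $O(sw\log n+sw\log L/(\epsilon L))$ queries. Assume that it succeeds.

We now build a set $P\subseteq[m]$, initially empty. Let $u$ be uniform, and obtain $u'$ from $u$ by redrawing the coordinates outside $P$. While $\Pr[h(u)\ne h(u')]>8\eta$, and at most $200sW$ times, do the following.

1. Draw $(u,u')$ conditioned on $h(u)\ne h(u')$, and query $\bar f$ at both points. The answers differ with probability at least $1-2\eta/(8\eta)=3/4$.
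2. If they differ, consider the path that replaces the coordinates of $u$ by those of $u'$ in order. By binary search, find an edge on it across which $\bar f$ changes. Add its direction $j$ to $P$.
3. The images of the two endpoints under $\varphi$ differ only on $\pi^{-1}(j)$. By a second binary search, find a variable $v(j)\in\pi^{-1}(j)$ across which $f$ changes.

Before the conditioning in step 1, every point of the path is uniform. So the probability of ever meeting a bad point on a path is at most
$$200sW(m+1)\,\frac{s2^{-W}}{8\eta}\le0.01.$$

Suppose no bad point is met. Then $\bar f$ agrees with $f^+\circ\varphi$ at both endpoints of the edge, so $j\in\pi(V)$. Every query in step 3 agrees on $V$ with the image of one endpoint, and so satisfies no stub. Hence $v(j)$ is the unique member of $V\cap\pi^{-1}(j)$.

At most $sW$ iterations can add an element of $\pi(V)$. By Markov's inequality, the loop therefore stops before its cap, except with a further probability $0.01$. It makes $O(sw\log n)$ queries.

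When the loop stops, let $h_P$ be the majority value of $h$ given the coordinates in $P$. Then
$$\Pr[h_P\ne h]\le\Pr[h(u)\ne h(u')]\le8\eta.$$
Output the function $x\mapsto h_P\bigl((x_{v(j)})_{j\in P}\bigr)$. Couple uniform $x$ and $u$ so that $x_i=u_{\pi(i)}$ for all $i\in V$. Then $f(x)=\bar f(u)$ unless $u$ is bad. So the output has error at most $9\eta+s2^{-W}\le\epsilon$. The overall success probability is at least $0.87$. □

Theorem 5, the bound (4), and the option of querying every point together give the upper bound in (1).

## 6 Lower Bounds

**Theorem 10** *Learning $s$-term DNF on $n$ variables to error $\epsilon$, even with success probability only $3/5$, requires $\Omega(\min\{2^n,\ sw\kappa+sw/(\epsilon L)\})$ queries.*

We treat the two summands separately. In each case we choose the target at random, so it suffices to consider deterministic algorithms.

### 6.1 The Cost of Identifying the Terms

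The construction in [5] hides one variable in each term. Here we hide $\Omega(w)$ of them.

**Lemma 11** *If $n\ge2^{20}w$, then success probability $3/5$ requires $\Omega(sw\kappa)$ queries.*

**Proof:** Choose $k$ so that $\beta=s2^{-k}$ lies in $[100\epsilon,200\epsilon)$. Then $w/2\le k\le w$. Form $k$ disjoint blocks of $q=\lfloor n/k\rfloor\ge2^{20}$ variables each. Draw $s$ independent terms $T_i$, each containing one uniformly random literal from every block. Let $f$ be their disjunction and $g$ their sum.

We have $\mathbf E\|f-g\|_2^2\le\mathbf E[g(g-1)]\le\beta^2$. The probability that some two terms share at least $k/2$ variables is at most $s^22^kq^{-k/2}\le0.1$. So with probability at least $0.8$ the target is *regular*, meaning that $\|f-g\|_2^2\le10\beta^2$ and no two terms share that many variables.

Fix a hypothesis $h$, and write $\hat h(A)=\mathbf E_x[h(x)(-1)^{A\cdot x}]$. Call $A\subseteq[n]$ *heavy* if $|A|\ge k/2$ and $|\hat h(A)|\ge2^{-k-1}$. By Parseval's identity, there are at most $4^{k+1}$ heavy sets.

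Suppose $f$ is regular and within distance $\epsilon$ of $h$. Then
$$\|h-g\|_2^2\le2\epsilon+20\beta^2<\beta/16.$$
Each term has at least $2^{k-1}$ sets $A$ consisting of at least $k/2$ of its variables. No other term contains such a set, so $|\hat g(A)|=2^{-k}$. A term that contains no heavy set therefore contributes at least $2^{-k}/8$ to $\|h-g\|_2^2$. It follows that at least $s/2$ of the terms contain a heavy set.

For fixed $h$, this last event has probability at most
$$2^s\bigl(4^{k+1}q^{-k/2}\bigr)^{s/2}\le q^{-ks/10}.$$
An algorithm making $t$ queries has at most $2^t$ possible outputs. Hence $0.6\le0.2+2^tq^{-ks/10}$, and $t=\Omega(sk\log q)=\Omega(sw\kappa)$. □

### 6.2 The Cost of Searching

Write an input as an *address* $a\in\{0,1\}^d$ followed by a string $y\in\{0,1\}^\ell$. Any further variables are irrelevant.

**Definition 4 (Key Family)** *A $(d,\ell)$-*key family *has a set $X$ of at least $2^d/72$ addresses, and one function $f_g$ for each map $g:X\to\{0,1\}^\ell$. For some fixed bit $b$ and all $a\in X$, we have $f_g(a,y)=b$ if and only if $y=g(a)$. For $a\notin X$, the value $f_g(a,y)$ does not depend on $g$.*

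**Lemma 12** *If $16\le2^\ell\le1/(150\epsilon)$, then learning a $(d,\ell)$-key family with success probability $3/5$ requires $\Omega(2^{d+\ell})$ queries.*

**Proof:** Choose the keys $g(a)$ independently and uniformly, and allow $|X|2^\ell/100$ queries. Call $a\in X$ *open* if its key has not been queried and it has received fewer than $2^{\ell-1}$ queries.

Given the transcript, the key of an open address is uniform on at least $2^{\ell-1}$ strings. So the expected number of addresses closed by finding their keys is at most $|X|/50$. At most $|X|/50$ others are closed by receiving too many queries.

For a given hypothesis and address, at most one value of the key makes the relative error at that address smaller than $2^{-\ell}$. An address that is open at the end has this key with probability at most $1/8$. So the expected number of addresses in $X$ with relative error below $2^{-\ell}$ is at most $(1/25+1/8)|X|\le|X|/6$.

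With probability at least $2/3$, there are at most $|X|/2$ such addresses. The total error is then at least $2^{-\ell}/144>\epsilon$. □

Using one term for each address gives a key family with about $s$ keys. To hide $s\log s/L$ keys, we let each term carry one bit for each of many addresses.

**Lemma 13** *For every $m\ge1$ there is a set $X_m\subseteq\{0,1\}^m$ of size at least $2^m/72$ such that every subset of $X_m$ is the intersection of $X_m$ with a DNF of at most $50\cdot2^m/m$ terms.*

**Proof:** Let $r=\lfloor m/4\rfloor$, and let $B$ be the size of a Hamming ball of radius $r+1$. Comparing consecutive binomial coefficients gives $B\le4.5\binom mr$.

Make each point a *center* independently with probability $1/(2B)$. For each center $c$ and each $v$ at distance $r+1$ from $c$, *select* the pair $(c,v)$ independently with probability $1/m$. Let $X_m$ consist of the points $a$ such that

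- exactly one center $c$ is within distance $r+1$ of $a$;
- this center is at distance exactly $r$; and
- $a$ is adjacent to $v$ for some selected pair $(c,v)$.

Each point belongs to $X_m$ with probability at least
$$\binom mr\frac1{2B}\cdot\frac12\cdot(1-e^{-3/4})>\frac1{36}.$$
So $|X_m|\ge2^m/72$ with probability at least $1/72$. The expected number of selected pairs is at most $2^m/(2m)$, so their number exceeds $50\cdot2^m/m$ with probability at most $1/100$. Fix an outcome in which both bounds hold.

Let $A\subseteq X_m$. For each selected pair $(c,v)$, take the subcube through $v$ whose free coordinates are
$$\{i:\ v_i\ne c_i\text{ and }v\oplus e_i\in A\}.$$
These subcubes cover $A$. In the subcube for $(c,v)$, every point at distance $r$ from $c$ belongs to $A$. Its other points are at distance $r+1$ or less than $r$ from $c$, and so lie outside $X_m$. □

**Lemma 14** *For $d\ge2$ and $\ell\ge4$ there is a $(d,\ell)$-key family of DNFs with at most $301\,\ell2^d/d$ terms.*

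**Proof:** Put $m=\lfloor d/2\rfloor\ge d/3$. Write an address as $(a_1,a_2)$ with $a_1\in\{0,1\}^m$, and let $X=X_m\times\{0,1\}^{d-m}$.

For each $v\in\{0,1\}^{d-m}$, each $j\in[\ell]$, and each bit $b$, Lemma 13 gives a DNF $\phi_{v,j,b}$ that accepts $a_1\in X_m$ exactly when $g(a_1,v)_j\ne b$. Define
$$f_g=[a_1\notin X_m]\ \vee\ \bigvee_{v,j,b}\bigl([a_2=v]\wedge[y_j=b]\wedge\phi_{v,j,b}(a_1)\bigr).$$
At addresses outside $X$ this function is 1. At an address $a\in X$ it vanishes exactly when $y=g(a)$. The number of terms is at most $2^m+100\,\ell2^d/m\le301\,\ell2^d/d$. □

**Proof of Theorem 10:** At least one query is always needed, so assume $n\ge4$. Let $\ell_{\max}=\lfloor\log(1/(150\epsilon))\rfloor$. For $4\le\ell\le\ell_{\max}$, a $(d,\ell)$-key family of $s$-term DNFs exists in each of two cases:

- $2^d\le s$, using one term for each address;
- $d\ge2$ and $301L2^d/d\le s$, by Lemma 14.

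These values of $d$ form an interval $0\le d\le d_{\max}$. We claim that $2^{d_{\max}}=\Omega(sw/L)$. If $\log s\le L$, this follows from the first case. Otherwise $s/(301L)\ge\sqrt s$, and the second case gives $2^{d_{\max}}=\Omega(s\log s/L)=\Omega(sw/L)$.

Choose admissible $d$ and $\ell$ with $d+\ell=\min\{n,d_{\max}+\ell_{\max}\}$. Lemma 12 gives the bound $\Omega(\min\{2^n,sw/(\epsilon L)\})$. If $n<2^{20}w$, then $\kappa=O(1)$ and this is the whole claim. Otherwise we combine it with Lemma 11. □

## 7 Oblivious Queries

A learner is *oblivious* if it chooses all of its queries before seeing any answer.

**Theorem 15** *For $1/s\le\epsilon\le\epsilon_0$, the optimal number of queries for an oblivious learner is $\Theta(\min\{2^n,sw\kappa/\epsilon\})$.*

**Proof:** The upper bound is that of Benedek and Itai [1]. Draw $O(sw\kappa/\epsilon)$ uniform examples, and among the DNFs with at most $s$ short terms output one with the fewest disagreements. There are $2^{O(sw\kappa)}$ candidates, and $f^+$ has error at most $\epsilon/100$. Multiplicative Chernoff bounds and a union bound show that the output has error at most $\epsilon$ with probability at least $2/3$.

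For the lower bound, suppose an oblivious learner makes $t$ queries. Put
$$\ell=\min\{n-1,\lfloor\log(\epsilon_0/\epsilon)\rfloor\}.$$
Given an $s$-term target $f_0$ on $n-\ell$ variables, choose $v\in\{0,1\}^\ell$ uniformly. Run the learner on the $s$-term DNF
$$f(a,y)=[a=v]\wedge f_0(y).$$

The queries are independent of $v$. So in expectation at most $t2^{-\ell}$ of them require a query to $f_0$. Abort if more than $15t2^{-\ell}$ do. With probability at least $2/3-1/15=3/5$, restricting the hypothesis to $a=v$ gives a function within distance $2^\ell\epsilon\le\epsilon_0$ of $f_0$.

Now apply Theorem 10 with parameters $(n-\ell,s,\epsilon_0)$. Since $L\le\log s$, we have $w/2\le\log(s/\epsilon_0)\le w$. Also $\ell\le w$. Hence
$$15t2^{-\ell}=\Omega(\min\{2^{n-\ell},\,sw\kappa\}).$$
If $\ell=n-1$, this gives $t=\Omega(2^n)$. Otherwise $2^\ell=\Omega(1/\epsilon)$, and the stated bound follows. □

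## 8 Future Work

The first question is whether the factor $\log\log(1/\epsilon)$ in (1) can be removed. It enters through Lemma 8. A counterexample is an event of probability about $\epsilon$, and conditioning on such an event can multiply the sensitivity of a DNF by $\log(1/\epsilon)$. We know of no family of formulas that turns this increase into additional queries.

Our algorithm maintains a distribution on all formulas. How closely can a polynomial-time learner approach (1)?

Finally, Theorem 15 shows that one batch of queries cannot in general achieve the additive bound. It would be interesting to know how many batches are needed.
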